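\documentclass[a4paper,10pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZB}{Z_{\mathrm{Bethe}}}
\newcommand{\I}{\sqrt{-1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\rightharpoonup}

\title{Characterization of Planar Graphs via Exact Zeta Corrections\\ of the Bethe Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mori and Tanaka corrected the Bethe approximation by the square root of an edge zeta function.
On a planar graph, the weights of Kac and Ward make a correction of this kind exact.
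The weights of an edge zeta function may be matrices of any size, and this paper asks which other graphs gain an exact correction from that freedom.
For the Ising model without magnetic field, matrix weights can remove the error to any finite order on every graph.
Nevertheless, it is proved that some power of some edge zeta function removes it exactly if and only if the graph is planar.
The obstruction is a second Chern class.
The case of nonzero magnetizations is also classified.
If walks are allowed to backtrack, exact formulas for non-planar graphs do appear, but on the square torus their exponent must be exponential in the side length.
\end{abstract}

\begin{center}
Keywords\\[1mm]
{\small Bethe approximation, edge zeta function, Kac--Ward formula, Ising model, planar graph, Chern class.}
\end{center}

\section{Introduction}
The error of the Bethe approximation $\ZB$ of a partition function $Z$ comes from the cycles of the graph.
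Starting from Vontobel's graph covers~\cite{vontobel}, Mori and Tanaka proposed the correction $Z\approx\ZB\sqrt{\zeta(\bm u)}$, where $\zeta$ is an edge zeta function with matrix weights $\bm u$~\cite{mt}.
They pointed out that the Kac--Ward formula~\cite{kw} is an exact equation $Z=\ZB/\sqrt{\zeta(\bm u)}$ of the same shape, with scalar weights, and remarked that it is confined to planar graphs without magnetic field.
It is natural to ask whether better matrix weights, together with a suitable exponent, make the correction exact on other graphs.
In this paper, it is shown that without magnetic field they do so only on planar graphs, however large the matrices are (Theorem~\ref{thm:main}), although no finite order of the high-temperature expansion detects this (Theorem~\ref{thm:finite}).
Magnetized models are treated in Theorem~\ref{thm:field}, and more general determinants in Sec.~\ref{sec:local}.

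\section{Ising model and the loop calculus}
Let $G=(V,E)$ be a finite simple graph, whose edges play the role of factor nodes of degree two. The partition function of the Ising model is
\[
Z=\sum_{\bm x\in\{\pm1\}^V}\exp\Bigl\{\beta\Bigl(\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Bigr)\Bigr\}.
\]
Fix an interior stationary point $(\{b_i\},\{b_{ij}\})$ of the Bethe free energy, and let $\ZB$ be the Bethe partition function there.
Let $m_i$ be the mean of $X_i$ under $b_i$, and let $t_{ij}$ be the correlation coefficient of $X_i$ and $X_j$ under $b_{ij}$.
For $E'\subseteq E$, put $t^{E'}:=\prod_{e\in E'}t_e$, and let $d_i(E')$ be the degree of $i$ in $E'$.

\begin{lemma}[Loop calculus~\cite{cc,sww}]
The ratio $Z/\ZB$ is equal to
\[
\Theta(\bm t):=\sum_{E'\subseteq E}t^{E'}\prod_{i\in V}\mu_i(d_i(E')),\qquad
\mu_i(d):=\frac{\langle (X_i-m_i)^d\rangle_{b_i}}{(1-m_i^2)^{d/2}} .
\]
\end{lemma}

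Here $\mu_i(0)=\mu_i(2)=1$, $\mu_i(1)=0$ and $\mu_i(3)=-2m_i/\sqrt{1-m_i^2}$.
For fixed $\bm m$, every sufficiently small real $\bm t$ arises from some model, namely the one proportional to $\prod_ib_i\prod_{ij}b_{ij}/(b_ib_j)$.
We therefore fix $\bm m$ and regard the $t_e$ as indeterminates.
Without magnetic field, the uniform messages give $\bm m=0$ and $t_e=\tanh(\beta J_e)$. In that case $\Theta$ is the generating function of even subgraphs,
\[
P_G(\bm t):=\sum_{E'\subseteq E:\ \text{all } d_i(E')\text{ even}}t^{E'} .
\]

\section{Edge zeta function and exact corrections}
\subsection{Matrix weights}
Each edge gives two directed edges. Write $(i\to j)\nb(j\to l)$ when $l\ne i$.
A walk is non-backtracking if all its consecutive steps are related in this way, including the last and the first if it is closed.
For a walk $\omega$, let $t^\omega$ be the product of $t_e$ over its steps.
A prime cycle of a directed graph is a closed walk, taken up to rotation, that is not a repetition of a shorter one.

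\begin{definition}[Edge zeta function~\cite{watanabe}]
Give each directed edge $e$ a size $r_e$. For $e\nb f$, let $u_{e,f}:=t_eU_{e,f}$, where $U_{e,f}$ is a complex $r_e\times r_f$ matrix independent of $\bm t$. Define the formal power series
\[
\zeta(\bm u):=\prod_{e_1\nb e_2\nb\dotsb\nb e_n\nb e_1\ \text{prime}}\det(I-u_{e_1,e_2}u_{e_2,e_3}\dotsm u_{e_n,e_1})^{-1}.
\]
\end{definition}

The matrices may be singular, and may depend in any way on the whole graph and on $\bm m$.
The correction of~\cite{mt} uses $r_e=1$ and $U_{e,f}=1$.

\begin{lemma}[\cite{amitsur,watanabe}]\label{lem:bass}
Let the arcs of a finite directed multigraph carry matrices of compatible sizes, whose entries are polynomials without constant term.
Let the $(a,b)$ block of $\mathcal M$ be the sum of the matrices on the arcs from $a$ to $b$.
Then $\det(I-\mathcal M)$ is the product of $\det(I-u_\omega)$ over the prime cycles $\omega$, where $u_\omega$ is the product of the matrices along $\omega$.
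In particular, $\zeta(\bm u)^{-1}$ is a polynomial.
\end{lemma}

\begin{definition}[Exact correction]
The graph $G$ has an exact correction with exponent $k\in\R\setminus\{0\}$ if, for some sizes and weights,
\begin{equation}\label{eq:exact}
\zeta(\bm u)^{-1}=\Theta(\bm t)^k
\end{equation}
as power series, that is, $Z=\ZB\,\zeta(\bm u)^{-1/k}$.
\end{definition}

If $G$ contains a cycle $C$, then $k$ must be a positive integer. Indeed, after setting $t_e=0$ outside $C$, the series $(1+t^C)^k$ has to be a polynomial.

\begin{lemma}[Kac--Ward formula~\cite{kw,cimasoni}]\label{lem:kw}
Let $G$ be planar, and draw it with straight edges. Put $r_e=1$ and $U_{e,f}=\exp\{\I\gamma_{e,f}/2\}$, where $\gamma_{e,f}\in(-\pi,\pi)$ is the turning angle. Then $\zeta(\bm u)^{-1}=P_G^2$.
\end{lemma}

On a surface of genus $g$, the polynomial $P_G$ is a linear combination of $4^g$ square roots of such determinants~\cite{cimasoni}, and Loebl and Masbaum proved that this number is optimal for expansions of that type~\cite{lm}.
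For perfect matchings of bipartite graphs, Little identified $K_{3,3}$ as the obstruction to a single signed determinant~\cite{little}. Norine and Thomas studied labels in abelian groups~\cite{nt}.
These results concern commuting weights.
The hardness of the three-dimensional model~\cite{barahona} conditionally excludes efficiently computable weights, but says nothing about large matrices or about a fixed graph.
We know of no earlier result on~\eqref{eq:exact} for arbitrary matrix weights.

\subsection{Corrections of finite order}
In this subsection, it is shown that matrix weights are much more flexible than scalar ones.
Note that taking a direct sum of weights multiplies the zeta functions.

\begin{lemma}\label{lem:build}
Let $\omega_1,\dotsc,\omega_n$ be closed non-backtracking walks such that $e\nb f$ whenever $e$ is the last step of some $\omega_j$ and $f$ is the first step of some $\omega_l$.
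For any $c_1,\dotsc,c_n\in\C$, there are weights with $\zeta(\bm u)^{-1}=1+\sum_jc_jt^{\omega_j}$.
\end{lemma}
\begin{proof}
Take one basis vector for each step of each walk, and attach it to the directed edge of that step. Unused directed edges receive zero weights.
Let $U$ have the entry $1$ from each non-final step to the next one, and the entry $-c_j$ from the last step of $\omega_j$ to the first step of every $\omega_l$.
Eliminating all steps but the first ones leaves $\det(\delta_{j,l}+c_jt^{\omega_j})_{j,l}=1+\sum_jc_jt^{\omega_j}$.
\end{proof}

The next proof uses the fact that $\log P_G$ can be expanded over non-backtracking walks. An explicit expansion is given by Helmuth~\cite{helmuth}.

\begin{theorem}\label{thm:finite}
For every graph $G$, every real $k$ and every $n$, there are weights such that $\zeta(\bm u)^{-1}$ and $P_G^k$ agree in all degrees less than $n$.
In particular, without magnetic field one can achieve $Z=\ZB\sqrt{\zeta(\bm u)}\,(1+O(\beta^n))$.
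\end{theorem}
\begin{proof}
A monomial of $\log P_G$ is a product of monomials of cycles. The union of these cycles is connected, because $\log P$ is additive over the components of any subgraph.
Such cycles can be spliced one at a time into a closed non-backtracking walk.
Indeed, suppose that the current walk enters a vertex of the next cycle by an edge $e$ and leaves by an edge $f\neq e$.
The two edges of the cycle at this vertex can be named $g,h$ so that $g\ne e$ and $h\ne f$. Insert the cycle, starting with $g$ and ending with $h$.

Hence every monomial of $k\log P_G+\log\zeta(\bm u)$ has the form $t^\omega$ for a closed non-backtracking walk $\omega$.
Let $\sum c_\omega t^\omega$ be the part of lowest degree.
By Lemma~\ref{lem:build}, a direct sum multiplies $\zeta(\bm u)^{-1}$ by $\prod(1+c_\omega t^\omega)$, which raises the lowest degree.
Start from zero weights and repeat.
\end{proof}

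\subsection{Magnetized models}
When all spins are biased, a parity argument decides the question.

\begin{theorem}\label{thm:field}
Assume $m_i\ne0$ for all $i\in V$. Then $G$ has an exact correction if and only if, in each component, the cycles pass through a common vertex and are otherwise disjoint.
\end{theorem}
\begin{proof}
Every monomial of $\zeta(\bm u)^{-1/k}$ has even degree at every vertex.
A subgraph with two vertices of degree three and all others of degree two has a nonzero coefficient in $\Theta$.
So~\eqref{eq:exact} forbids three internally disjoint paths with common ends, and also two disjoint cycles joined by a path.
Thus any two cycles in a component share exactly one vertex.
Three cycles cannot meet pairwise in three different vertices, since arcs between these vertices would form a new cycle sharing two vertices with each of them.
This proves necessity.

Conversely, orient the cycles of such a component.
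Its polynomial $\Theta$ is a linear combination of $t^{E'}$ over unions $E'$ of these cycles.
Each nonempty union is traversed by a closed walk that starts at the common vertex and follows the orientations.
Lemma~\ref{lem:build} gives~\eqref{eq:exact} with $k=1$.
\end{proof}

\section{Characterization of planar graphs}
From now on, $\bm m=0$, so that $\Theta=P_G$.
By Theorem~\ref{thm:finite}, comparing a bounded number of coefficients cannot refute~\eqref{eq:exact}.
We instead study an eigenspace of the weight matrix as the couplings vary over complex values.

\subsection{Reduction to walks along a matching}
Let $H$ be $K_{3,3}$ or $K_5$.

\begin{lemma}\label{lem:sub}
If $G$ contains a subdivision of $H$ and has an exact correction, then $H$ has one with the same exponent.
\end{lemma}
\begin{proof}
Set $t_e=0$ outside the subdivision.
Even subgraphs and closed non-backtracking walks use each subdividing path from end to end.
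So both sides of~\eqref{eq:exact} depend only on the products of $t_e$ along these paths, and we take these products as the variables of $H$.
Give a directed edge of $H$ the size of the first step of its path.
As the weight of a transition, take the product of the matrices $U$ from the first step of one path to the first step of the next.
The prime cycles and their matrices are unchanged.
\end{proof}

Label the sides of $K_{3,3}$ by $\{1,2,3\}$ and $\{1',2',3'\}$, and the vertices of $K_5$ by $\{0,1,1',2,2'\}$.
Put $v'':=v$. The edges $vv'$ are called \emph{marked}. They form a matching that covers every vertex other than $0$.

Suppose that $H$ has an exact correction with exponent $k$.
For $v\ne0$, let $W_v$ be the space $\C^{r_{v\to v'}}$.
Define a matrix $\mathcal N$ on $\bigoplus_{v\neq0}W_v$ by the blocks
\begin{equation}\label{eq:N}
\mathcal N_{v,w}:=t_{v'w}A_{v,w}+t_{v'0}t_{0w}B_{v,w}.
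\end{equation}
Here $A_{v,w}$ and $B_{v,w}$ are the products of the matrices $U$ along the walks
\[
v\to v'\to w\to w'\qquad\text{and}\qquad v\to v'\to0\to w\to w',
\]
respectively. A term is omitted if its walk does not exist in $H$ or backtracks.
Thus $\mathcal N$ depends only on the variables of unmarked edges.

Call an even subgraph \emph{admissible} if every vertex $v\ne0$ either is isolated in it, or has degree two and uses $vv'$.
Let $p(s)$ be the sum of $t^{E'}$ over admissible $E'$, with $t_e=s$ on every marked edge.

\begin{lemma}\label{lem:N}
The matrix $\mathcal N$ satisfies $\det(I-s\mathcal N)=p(s)^k$.
\end{lemma}
\begin{proof}
Define the excess of a monomial $\prod_et_e^{n_e}$ as
\[
\sum_{v\ne0}\Bigl(\sum_{e\ni v,\ e\text{ unmarked}}n_e-n_{vv'}\Bigr).
\]
A visit of a non-backtracking walk to $v\neq0$ uses two different edges. It contributes $0$ to the excess if one of them is marked, and $2$ otherwise.
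Similarly, an even subgraph has non-negative excess, and zero excess exactly when it is admissible.
On series whose monomials have non-negative excess, discarding the monomials of positive excess is a ring homomorphism.
Apply it to~\eqref{eq:exact}, and set $t_e=s$ on the marked edges.
The right-hand side becomes $p(s)^k$.
On the left-hand side there remain the prime cycles that use the marked edge at each visit to a vertex $v\ne0$.
Cutting them at the marked edges identifies them with the prime cycles of the multigraph whose arcs are the terms of~\eqref{eq:N}.
Lemma~\ref{lem:bass} completes the proof.
\end{proof}

\subsection{Equivariant bundles on a sphere}
Lax~\cite{lax} and Friedland, Robbin and Sylvester~\cite{frs} used the topology of eigenspace bundles to force eigenvalues to cross.
We need a version of this idea with a torus symmetry.
Let $T:=(\R/2\pi\mathbb Z)^d$. A vector $\xi\in\mathbb Z^d$ defines the circle $\varphi\mapsto\varphi\xi$ in $T$.
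If this circle acts on a vector space with eigenvalues $\exp\{\I a_j\varphi\}$, the integers $a_j$ are called its rotation numbers.
The following is a standard consequence of the Borel construction.

\begin{lemma}\label{lem:chern}
Let $T$ act linearly on $\C^n$ with $n\ge3$, and let $\mathcal E$ be a $T$-equivariant complex vector bundle on $\C^n\setminus\{0\}$.
There is a quadratic form $Q$ on $\mathbb Q^d$ with the following property.
If the circle of $\xi\in\mathbb Z^d$ fixes a point $z\ne0$, then $Q(\xi)$ is the sum of the squares of its rotation numbers on $\mathcal E_z$.
\end{lemma}
\begin{proof}
The fibration $Y:=ET\times_T(\C^n\setminus\{0\})\to BT$ has a $4$-connected fibre.
Hence $H^4(Y;\mathbb Q)\cong H^4(BT;\mathbb Q)$, which is the space of quadratic forms on $\mathbb Q^d$.
Let $Q$ correspond to the class $c_1^2-2c_2$ of the bundle that $\mathcal E$ induces on $Y$.
A point $z$ fixed by the circle of $\xi$ lifts the map $BS^1\to BT$ to $Y$.
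Under this lift, the bundle pulls back to the direct sum of the $a_j$-th powers of the universal line bundle.
The class $c_1^2-2c_2$ therefore pulls back to $\sum_ja_j^2$ times the square of the generator of $H^2(BS^1)$. It also pulls back to $Q(\xi)$ times that square.
\end{proof}

\subsection{The characterization}
\begin{theorem}\label{thm:main}
For the Ising model without magnetic field, a graph has an exact correction, with some matrix sizes and some exponent, if and only if it is planar.
\end{theorem}
\begin{proof}
Planar graphs are covered by Lemma~\ref{lem:kw}.
By Kuratowski's theorem and Lemma~\ref{lem:sub}, it remains to derive a contradiction from an exact correction of $H\in\{K_{3,3},K_5\}$. Its exponent $k$ is a positive integer.

\smallskip
\emph{The bundle.}
Let $d$ be the number of marked edges.
For $\theta\in T$, put $g_0:=1$, and put $g_j:=\exp\{\I\theta_j\}$ and $g_{j'}:=g_j^{-1}$ for $j=1,\dotsc,d$.
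Let $T$ act on the unmarked variables by $t_{vw}\mapsto g_vg_wt_{vw}$.
By~\eqref{eq:N}, this multiplies $\mathcal N_{v,w}$ by $g_v^{-1}g_w$.
So it conjugates $\mathcal N$ by the matrix $D_\theta$ that acts on $W_v$ as $g_v^{-1}$.

For each $H$, we give below a linear action of $T$ on $\C^n$ with $n\geq3$, and a continuous equivariant map $z\mapsto\bm t(z)$, with the following property.
\begin{itemize}
\item[$(*)$] For every $z\ne0$, the polynomial $\lambda^dp(1/\lambda)$ at $\bm t(z)$ has exactly one root $\lambda(z)$ with positive real part, and this root is simple.
\end{itemize}
Then $\lambda(z)$ is continuous. By Lemma~\ref{lem:N}, it is an eigenvalue of $\mathcal N$ of algebraic multiplicity exactly $k$.
Let $\mathcal E_z$ be its generalized eigenspace.
The spectral projection onto $\mathcal E_z$ is a contour integral of the resolvent, so it is continuous in $z$.
Thus $\mathcal E$ is a bundle of rank $k$ on $\C^n\setminus\{0\}$, and the matrices $D_\theta$ make it equivariant.
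Let $Q$ be the form given by Lemma~\ref{lem:chern}.

Call a marked edge $jj'$ \emph{idle} at $z$ if $\bm t(z)$ vanishes on all unmarked edges touching it.
The block rows $j$ and $j'$ of $\mathcal N$ are then zero.
Since $\lambda(z)\ne0$, the space $\mathcal E_z$ lies in the image of $\mathcal N$, and hence in the sum of $W_j\oplus W_{j'}$ over the edges that are not idle.
The circle of $\xi$ acts on $W_j\oplus W_{j'}$ with rotation numbers $\pm\xi_j$. Consequently,
\begin{equation}\label{eq:rule}
Q(\xi)=kc^2\quad\text{if the circle of $\xi$ fixes $z$ and $|\xi_j|=c$ for every $jj'$ not idle at $z$.}
\end{equation}

\emph{The case $H=K_{3,3}$.}
For $i\ne j$, put $x_{ij}:=t_{i'j}$.
The nonempty admissible subgraphs are three $4$-cycles and two $6$-cycles, so
\[
p(s)=1+s^2(x_{12}x_{21}+x_{23}x_{32}+x_{31}x_{13})+s^3(x_{12}x_{23}x_{31}+x_{21}x_{32}x_{13}).
\]
For $z\in\C^3$, set
\[
(x_{12},x_{23},x_{31})=z,\qquad (x_{21},x_{32},x_{13})=-\bar z.
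\]
This map is equivariant when $T$ rotates the coordinates of $z$ by the angles $\theta_2-\theta_1$, $\theta_3-\theta_2$ and $\theta_1-\theta_3$. It gives
\[
\lambda^3p(1/\lambda)=\lambda^3-|z|^2\lambda+2\I\,\mathrm{Im}(z_1z_2z_3).
\]
With $\lambda=\I\nu$, the roots are the solutions of $\nu^3+|z|^2\nu=2\,\mathrm{Im}(z_1z_2z_3)$.
For $z\ne0$, the left-hand side has positive derivative on the real line.
So there are one real solution and two non-real conjugate solutions, which proves $(*)$.

At $z=(1,0,0)$, the edge $33'$ is idle, and every $\xi$ with $\xi_1=\xi_2$ fixes $z$. The other two coordinate vectors are analogous.
By~\eqref{eq:rule}, $Q(\xi)=k\xi_i^2$ whenever $\xi_i=\xi_j$ with $i\ne j$.
For the standard basis $\bm e_1,\bm e_2,\bm e_3$, this gives $Q(\bm e_i)=0$ and $Q(\bm e_i+\bm e_j)=k$ for $i\ne j$. Since $Q$ is a quadratic form,
\[
k=Q(\bm e_1+\bm e_2+\bm e_3)=\sum_{i<j}Q(\bm e_i+\bm e_j)-\sum_iQ(\bm e_i)=3k,
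\]
which is a contradiction.

\smallskip
\emph{The case $H=K_5$.}
An admissible subgraph with one marked edge is a triangle through $0$.
In one with both marked edges, each of $1,1',2,2'$ has exactly one unmarked edge, and none, two or all four of these vertices are joined to $0$.
Put
\[
a_j:=t_{0j}t_{0j'}\quad(j=1,2),\qquad y_{vw}:=t_{vw}+t_{v0}t_{0w}\quad(v\in\{1,1'\},\ w\in\{2,2'\}).
\]
The expansion of $y_{12}y_{1'2'}+y_{12'}y_{1'2}$ contains each subgraph with both marked edges once, except that it contains $a_1a_2$ twice. Hence
\[
p(s)=1+s(a_1+a_2)+s^2(y_{12}y_{1'2'}+y_{12'}y_{1'2}-a_1a_2).
\]
For $z\in\C^4$, determine $\bm t(z)$ by
\[
(t_{01},t_{02},y_{12},y_{12'})=z,\qquad (t_{01'},t_{02'},y_{1'2'},y_{1'2})=-\bar z .
\]
This map is equivariant when $T$ rotates the coordinates of $z$ by $\theta_1$, $\theta_2$, $\theta_1+\theta_2$ and $\theta_1-\theta_2$. It gives
\[
\lambda^2p(1/\lambda)=\lambda^2-(|z_1|^2+|z_2|^2)\lambda-(|z_3|^2+|z_4|^2+|z_1z_2|^2).
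\]
For $z\ne0$, the two brackets are non-negative and not both zero.
So one root is positive and the other is non-positive, which proves $(*)$.

The four coordinate vectors of $\C^4$ are fixed by $\xi=(0,1)$, $(1,0)$, $(1,-1)$ and $(1,1)$, respectively.
The edge $22'$ is idle at the first of them, and $11'$ is idle at the second.
By~\eqref{eq:rule}, $Q(0,1)=Q(1,0)=0$ and $Q(1,\pm1)=k$. The parallelogram law gives
\[
2k=Q(1,1)+Q(1,-1)=2Q(1,0)+2Q(0,1)=0,
\]
which is again a contradiction.
\end{proof}

\begin{remark}
In each case, non-planarity enters through one sign.
For $K_{3,3}$, the polynomial $p$ is a $3\times3$ permanent. Reversing the sign of one $6$-cycle makes it a determinant, and two positive roots then collide for some $z$.
For $K_5$, reversing the sign of $a_1a_2$ creates a double root at $z=(1,1,0,0)$.
The proof shows that a determinant needs such a collision, and that the true partition function lacks it.
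\end{remark}

\section{Backtracking walks and coupling-dependent weights}\label{sec:local}
\subsection{Local determinants}
Lemma~\ref{lem:N} relies on the absence of backtracking.
In this section, that condition is dropped, and the weights are also allowed to depend on all the couplings.

\begin{definition}[Local determinant]
Attach a finite-dimensional space $W_i$ to each $i\in V$.
Let $\mathcal K$ have the $(i,j)$ block $t_{ij}K_{i,j}$ if $ij\in E$, and zero otherwise, where the entries of $K_{i,j}$ are entire functions of $(t_e^2)_{e\in E}$.
Then $\det(I-\mathcal K)$ is called a local determinant on $G$.
\end{definition}

Grouping directed edges by their initial vertices shows that $\zeta(\bm u)^{-1}$ is a local determinant.
The new class is strictly larger, as the Clifford factorization of a quadratic form~\cite{beh} shows.

\begin{example}[An exact formula for $K_{3,3}$]
Let the sides be $\{A,B,C\}$ and $\{1,2,3\}$, and let $x_i,y_i,z_i$ be the variables of the edges $Ai,Bi,Ci$.
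Put $a:=1+\sum_{i<j}x_ix_jz_iz_j$ and $a':=1+\sum_{i<j}y_iy_jz_iz_j$. Then
\[
P_G-aa'=\sum_{i<j}x_iy_ix_jy_j+\sum_{i,j,l\text{ distinct}}x_iy_i\,x_jz_jz_ly_l-(a-1)(a'-1).
\]
Any two $2$-subsets of $\{1,2,3\}$ intersect, so each monomial of the last product has the form $x_iy_i\cdot x_jz_jz_i^2z_ly_l$.
Hence $P_G=aa'+\sum_{i=1}^3b_ic_i$, where $b_i:=x_iy_i$ and each $c_i$ is a linear combination of monomials of walks between $A$ and $B$.
On the exterior algebra of $\C^3$, let $\delta$ be exterior multiplication by $(b_i)$ minus contraction with $(c_i)$.
It exchanges the even and odd parts, each of dimension four, and $\delta^2=-\sum_ib_ic_i$. Therefore
\[
\det\begin{bmatrix}aI_4&\delta\\ \delta&a'I_4\end{bmatrix}=P_G^4 .
\]
Attach the even part to $A$ and the odd part to $B$.
Every non-constant monomial in this matrix is that of a walk between the vertices of its row and column.
Add one basis vector at each intermediate vertex of each such walk, as in Lemma~\ref{lem:build}.
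The result is a matrix $I-\mathcal K$ with constant $K_{i,j}$. The new vectors form a unitriangular block, whose Schur complement is the matrix above.
So $P_G^4$ is a local determinant. \hfill\qed
\end{example}

\subsection{Divisibility of the exponent}
A \emph{double cycle} $\Gamma$ consists of two disjoint cycles and some edges between them, called rungs.
Number the vertices along the cycles by $0,\dotsc,q-1$ and $0,\dotsc,q'-1$.
For rungs $e=(i,i')$ and $f=(j,j')$, put
\[
R_{e,f}:=\sin\frac{\pi|i-j|}{q}\,\sin\frac{\pi|i'-j'|}{q'} .
\]
The rank of $\Gamma$ is defined as the rank of the symmetric matrix $R$.
It restricts the exponent through the following consequence of Bott periodicity.

\begin{lemma}\label{lem:wind}
Let $D:=I\oplus(-I)$ on $W_+\oplus W_-$.
Let $\mathcal A(z,x)$ be a continuous matrix function of $z\in\C$ and $x\in\R^\rho$ for $|z|,|x|\le\epsilon$, where $\rho\geq1$.
Assume that it is invertible except at the origin, and that $\mathcal A(z,-x)=D\mathcal A(z,x)D$.
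Write $\mathcal A(z,0)=\mathcal A_+(z)\oplus\mathcal A_-(z)$.
Then the winding number $w_+$ of $\det\mathcal A_+$ along $|z|=\epsilon$ is divisible by $2^{\lfloor(\rho-1)/2\rfloor}$.
\end{lemma}
\begin{proof}
Let $\ell$ be the complexified tautological line bundle on $Y:=\R P^{\rho-1}$, and let $\eta$ be the Hopf bundle on $S^2$.
We use two classical facts of complex $K$-theory.
The ring $K(S^2\times Y)$ is free over $K(Y)$ on $1$ and $\eta-1$, with $(\eta-1)^2=0$~\cite{atiyah}.
The element $1-\ell$ of $K(Y)$ has order $2^{\lfloor(\rho-1)/2\rfloor}$~\cite{adams}.

Let $\mathcal W:=W_+\oplus(W_-\otimes\ell)$.
For $0\le\tau\le\epsilon$, the matrices $\mathcal A(z,\tau x)$ with $|z|=\epsilon$ and $|x|=1$ form a loop of automorphisms of $\mathcal W$.
Clutching by this loop gives a bundle on $S^2\times Y$ whose class does not depend on $\tau$.
At $\tau=\epsilon$, the loop extends over the disc, so the class is $\mathcal W$.
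At $\tau=0$, the class is $\mathcal W+(\eta-1)(w_++w_-\ell)$, where $w_-$ is the winding number of $\det\mathcal A_-$.
Hence $w_++w_-\ell=0$.
Comparing ranks gives $w_-=-w_+$, and so $w_+(1-\ell)=0$.
\end{proof}

\begin{theorem}\label{thm:div}
Let $G$ have a double cycle of rank $\rho\geq1$ as a minor.
If $P_G^k$ is a local determinant for a positive integer $k$, then $2^{\lfloor(\rho-1)/2\rfloor}$ divides $k$.
\end{theorem}
\begin{proof}
Represent the vertices of the double cycle $\Gamma$ by disjoint trees in $G$, and its edges by edges between these trees.
Set $t_e=1$ on the trees, and $t_e=0$ on the unused edges.
Every even subgraph of $\Gamma$ extends uniquely through the trees, so $P_G=P_\Gamma$.

Let $\alpha:=\exp\{\I\pi/q\}$. Give one edge of the first cycle the value $\alpha(1-z)$, and its other edges the value $\alpha$.
Do the same on the second cycle with $q'$ and $\bar z$, and let $y$ be the vector of rung variables.
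The polynomials $P$ of the two cycles are then $z$ and $\bar z$.
An even subgraph uses an even number of rungs.
If it uses two, with ends $i,j$ on the first cycle, then its two possible completions on that cycle have total weight
\[
\alpha^{|i-j|}+\alpha^{q-|i-j|}+O(|z|)=2\I\sin\frac{\pi|i-j|}q+O(|z|).
\]
This also holds for $i=j$. Hence
\[
P_G=|z|^2-2y^{\mathsf T}Ry+O(|z||y|^2+|y|^4).
\]
Let $v_1,\dotsc,v_\rho$ be real orthonormal eigenvectors of $R$ with nonzero eigenvalues $\lambda_1,\dotsc,\lambda_\rho$.
For $x\in\R^\rho$, put $y=\sum_jx_jv_j/\sqrt{-2\lambda_j}$.
Then $P_G=|z|^2+|x|^2+O((|z|+|x|)^3)$.
So $\mathcal A:=I-\mathcal K$ is invertible for all small $(z,x)\ne0$.

Let $S$ be the set of vertices in the trees of the first cycle, and let $S':=V\setminus S$.
Put $W_+:=\bigoplus_{i\in S}W_i$ and $W_-:=\bigoplus_{i\in S'}W_i$.
Replacing $x$ by $-x$ changes the signs of the variables between $S$ and $S'$, and hence conjugates $\mathcal A$ by $D$.
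By Lemma~\ref{lem:wind}, it remains to show that $w_+=k$.

Set the variables between $S$ and $S'$ to zero, and leave the others free.
Then $\det\mathcal A_+\det\mathcal A_-=P_S^kP_{S'}^k$ as entire functions, where $P_S$ and $P_{S'}$ belong to the induced subgraphs.
We have $\det\mathcal A_+=1$ when the variables inside $S$ vanish.
Every irreducible component of $\{P_{S'}=0\}$ contains such a point, so $\det\mathcal A_+$ vanishes identically on none of these components.
The same holds for $\det\mathcal A_-$ and $\{P_S=0\}$.
Therefore $\det\mathcal A_+/P_S^k$ is entire and has no zeros.
On our disc $P_S=z$, and so $w_+=k$.
\end{proof}

\begin{example}[Lattices]
Let $\Gamma_n$ be the double cycle with $q=q'=2n$ and the rungs $(2l,2l+1)$ and $(2l+1,2l)$ for $0\le l<n$.
Dropping the absolute values from the definition of $R$ gives an entrywise product of two matrices of rank at most two. This product has rank at most four.
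It differs from $R$ only at pairs of distinct rungs with the same $l$, and the difference is a nonzero multiple of a permutation matrix.
So $\Gamma_n$ has rank at least $2n-4$. For $n\geq3$, a $\Gamma_n$ minor forces $2^{n-3}\mid k$.

Let $L\geq6$ be even. The $L\times L$ square torus has a $\Gamma_{L/2}$ minor.
Take rows $0$ and $2$ as the cycles. Within columns $2l$ and $2l+1$, route one rung through row $1$ and the other through rows $3,\dotsc,L-1$.
Hence $2^{L/2-3}\mid k$, although four Kac--Ward determinants suffice to evaluate $Z$ on this graph.

The $L\times L\times5$ grid has a $\Gamma_{L^2/4}$ minor.
In layers $0$ and $4$, take the Hamiltonian cycle that snakes along the rows and returns along the first column.
Divide a layer into $L^2/4$ disjoint unit squares. Each square $abcd$ has a side $ab$ on the cycle.
With subscripts denoting layers, the paths $b_0b_1b_2a_2a_3a_4$ and $a_0a_1d_1d_2d_3c_3b_3b_4$ give two rungs.
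Hence $2^{L^2/4-3}\mid k$ for every box of the cubic lattice containing this grid. \hfill\qed
\end{example}

\subsection{The exponent of Kac and Ward}
For $k=2$, the divisibility condition again forces planarity in well-connected graphs.
Let $C_n^2$ be the $n$-cycle with all chords between vertices at distance two.

\begin{lemma}[Maharry~\cite{maharry}]\label{lem:mah}
A $4$-connected graph that has no minor isomorphic to the octahedron plus one edge is either planar or equal to $C_n^2$ for an odd $n$.
\end{lemma}

\begin{theorem}\label{thm:four}
Let $G$ be a $4$-connected graph other than $K_5$. Then $P_G^2$ is a local determinant if and only if $G$ is planar.
\end{theorem}
\begin{proof}
Note that $C_5^2=K_5$, and that contracting the edges $\{0,2\}$ and $\{1,3\}$ of $C_{n+2}^2$ gives $C_n^2$.
By Lemmas~\ref{lem:kw} and~\ref{lem:mah} and Theorem~\ref{thm:div}, it suffices to find double cycles of rank six in the octahedron plus an edge and in $C_7^2$.

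The octahedron consists of two triangles with the rungs $(0,1)$, $(2,1)$, $(2,0)$, $(1,0)$, $(1,2)$, $(0,2)$.
In this order, $\frac43R$ is the circulant with first row $(0,0,1,1,1,0)$. Its eigenvalues are $3,1,-2,-2,0,0$.
The extra rung $(0,0)$ borders it with the vector $(0,1,0,0,1,0)$, which is not orthogonal to the kernel vector $(-1,2,-1,-1,2,-1)$.
So the rank rises from four to six.

In $C_7^2$, take the cycles $0,1,2$ and $3,4,6,5$, with the rungs $23,13,24,06,16,05$.
Up to a positive factor,
\[
R=\begin{bmatrix}X&Y\\Y&X\end{bmatrix},\qquad
X=\begin{bmatrix}0&0&0\\0&0&1\\0&1&0\end{bmatrix},\qquad
Y=\begin{bmatrix}\sqrt2&\sqrt2&1\\\sqrt2&0&1\\1&1&\sqrt2\end{bmatrix}.
\]
Since $\det(Y+X)=\det(Y-X)=-2\sqrt2$, the rank is six.
\end{proof}

\begin{remark}
The octahedron itself has rank four, so its exponent must be even.
Thus no choice of matrices removes the square root from the Kac--Ward formula, even for planar graphs.
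\end{remark}

For edge zeta functions, Theorems~\ref{thm:field} and~\ref{thm:main} leave only the case in which some but not all $m_i$ vanish.
For local determinants, we do not know whether $K_5$ is a true exception in Theorem~\ref{thm:four}, or whether every graph has a formula with some sufficiently divisible exponent.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{vontobel} P.~O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{mt} R.~Mori and T.~Tanaka, ``New generalizations of the Bethe approximation via asymptotic expansion,'' in \emph{Proc. SITA}, 2012, arXiv:1210.2592.
\bibitem{kw} M.~Kac and J.~C. Ward, ``A combinatorial solution of the two-dimensional Ising model,'' \emph{Phys. Rev.}, vol.~88, 1952.
\bibitem{cc} M.~Chertkov and V.~Y. Chernyak, ``Loop series for discrete statistical models on graphs,'' \emph{J. Stat. Mech.}, P06009, 2006.
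\bibitem{sww} E.~B. Sudderth, M.~J. Wainwright, and A.~S. Willsky, ``Loop series and Bethe variational bounds in attractive graphical models,'' in \emph{Proc. NIPS}, 2007.
\bibitem{watanabe} Y.~Watanabe, ``Discrete geometric analysis of message passing algorithm on graphs,'' Ph.D. dissertation, 2010.
\bibitem{amitsur} S.~A. Amitsur, ``On the characteristic polynomial of a sum of matrices,'' \emph{Linear Multilinear Algebra}, vol.~8, 1980.
\bibitem{cimasoni} D.~Cimasoni, ``A generalized Kac--Ward formula,'' \emph{J. Stat. Mech.}, P07023, 2010.
\bibitem{lm} M.~Loebl and G.~Masbaum, ``On the optimality of the Arf invariant formula for graph polynomials,'' \emph{Adv. Math.}, vol.~226, 2011.
\bibitem{little} C.~H.~C. Little, ``A characterization of convertible $(0,1)$-matrices,'' \emph{J. Combin. Theory Ser. B}, vol.~18, 1975.
\bibitem{nt} S.~Norine and R.~Thomas, ``Pfaffian labelings and signs of edge colorings,'' \emph{Combinatorica}, vol.~28, 2008.
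\bibitem{barahona} F.~Barahona, ``On the computational complexity of Ising spin glass models,'' \emph{J. Phys. A}, vol.~15, 1982.
\bibitem{helmuth} T.~Helmuth, ``Ising model observables and non-backtracking walks,'' \emph{J. Math. Phys.}, vol.~55, 2014.
\bibitem{lax} P.~D. Lax, ``The multiplicity of eigenvalues,'' \emph{Bull. Amer. Math. Soc.}, vol.~6, 1982.
\bibitem{frs} S.~Friedland, J.~W. Robbin, and J.~H. Sylvester, ``On the crossing rule,'' \emph{Comm. Pure Appl. Math.}, vol.~37, 1984.
\bibitem{beh} R.-O. Buchweitz, D.~Eisenbud, and J.~Herzog, ``Cohen--Macaulay modules on quadrics,'' in \emph{Lecture Notes in Math.}, vol.~1273. Springer, 1987.
\bibitem{atiyah} M.~F. Atiyah, \emph{K-Theory}. Benjamin, 1967.
\bibitem{adams} J.~F. Adams, ``Vector fields on spheres,'' \emph{Ann. of Math.}, vol.~75, 1962.
\bibitem{maharry} J.~Maharry, ``An excluded minor theorem for the Octahedron plus an edge,'' \emph{J. Graph Theory}, vol.~57, 2008.
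\end{thebibliography}
}
\end{document}
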